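\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Px}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Computing optimal concentration inequalities\\ to any relative precision in polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best tail bound for a sum of independent random variables with prescribed moments is the value of a nonconvex problem over product measures. Moucer, Taylor and Bach bounded this value by convex programs. These scale to many variables only under first-order moment conditions, and their variational bound can be too large by a factor of order $\sqrt n$.

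We approximate the value itself. For every fixed $m$ and $\eps>0$, a deterministic polynomial-time algorithm takes $n$ variables in $[0,1]$, each with its own $m$ polynomial moment constraints, and returns a valid tail bound that is optimal up to a factor $1+\eps$ and a shift of $\eps/n$ in the deviation of the average. It also returns distributions that certify this. The error is relative, however small the probability. The shift can be removed for nondegenerate power moments. In general, removing it makes every constant-factor approximation NP-hard.
\end{abstract}

\section*{Introduction.}

A concentration inequality turns partial information on random variables into a bound on the tail of their sum. The inequality of \citet{Hoeffding} uses ranges and means, and those of Bennett and Bernstein add variances. For any such information there is a best possible bound. Given sets $\X_i\subset[0,1]$, functions $g_i:\X_i\to\R^m$ and vectors $\mu_i\in\R^m$, let $\Px_i$ be the set of distributions $p_i$ on $\X_i$ with $\int g_i\,dp_i=\mu_i$. With $S=X_1+\cdots+X_n$, the best bound is
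\begin{equation}\label{eq:rho}
\rho_n(s)=\sup_{p_1\in\Px_1,\ldots,p_n\in\Px_n}\Prob_{p_1\otimes\cdots\otimes p_n}(S\ge s).
\end{equation}
A deviation $t$ of the average corresponds to $s=\E[S]+nt$.

Without independence, the analogous problem is linear and is handled by semidefinite programming \citep{BP,Lasserre}. With independence, it reduces to distributions with few atoms \citep{OUQ}, but it stays nonconvex and its dimension grows with $n$. \citet{MTB} proposed to bound~\eqref{eq:rho} by optimizing over majorants of the indicator function. Products of univariate functions give their variational bound $\rho_n^{\rm var}$, which they compute efficiently when only the means are prescribed and these take at most two values. For higher moments they use polynomial majorants and sums of squares, which they carry out for $n=2$. Neither approach comes with a bound on the ratio to $\rho_n$. Convergent semidefinite hierarchies exist for polynomial expressions in moments \citep{KMV}, but they provide no polynomial running time for~\eqref{eq:rho}.

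Sharper answers are known for particular constraints. For means and variances, \citet{Talagrand} and \citet{Bentkus} recovered, up to constants, the factor that exponential bounds miss, and \citet{Light} incorporated higher moments. \citet{Ling} recently proved Samuels' conjecture, which gives the exact value for nonnegative variables with prescribed means and no upper bound.

On the algorithmic side, the tail of \emph{one} product distribution can be computed with relative error \citep{LS}. For the \emph{maximization} of a threshold probability over independent summands, \citet{LD} and \citet{LY} gave approximation schemes with a relaxed threshold and an additive error $\eps$; see also \citet{De}. Covers of Poisson multinomial distributions in total variation \citep{DDKT,DKS} also give additive errors. An additive error says nothing in the usual regime of concentration inequalities, where $\rho_n(s)$ is exponentially small.

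\paragraph{Research questions and assumptions.} We ask whether~\eqref{eq:rho} can be computed with relative error in polynomial time. Each $\X_i\subset[0,1]$ is a finite union of closed intervals, possibly single points, with rational endpoints. The $m$ components of $g_i$ are polynomials, given by the full list of their rational coefficients. The $\mu_i$ and $s$ are rational, and each $\Px_i$ is nonempty. Running times are measured in the bit length of these data. Other bounded supports reduce to this setting by translations and a common rescaling.

\paragraph{Contributions.} Our main result needs no further assumption.

\begin{theorem}\label{th:main}
Fix $m\ge1$ and $\eps\in(0,1]$. A deterministic polynomial-time algorithm returns a rational number $U$ and distributions $q_i\in\Px_i$, each having at most $m+2$ atoms with algebraic positions and masses, such that
\begin{equation}\label{eq:main}
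\rho_n(s)\ \le\ U\ \le\ (1+\eps)\,\Prob_{q_1\otimes\cdots\otimes q_n}(S\ge s-\eps)\ \le\ (1+\eps)\,\rho_n(s-\eps).
\end{equation}
\end{theorem}

The shift applies to the sum, so it amounts to $\eps/n$ on the deviation $t$. Up to this shift and the factor $1+\eps$, the bound $U$ is at least as good as every inequality that uses the same information. To our knowledge, this is the first approximation scheme with relative error for~\eqref{eq:rho}. It is a complexity result: the degree of the polynomial grows very quickly with $m$ and $1/\eps$, and we do not claim that the algorithm is practical. Three further results complete the picture.
\begin{enumerate}
\item For power moments away from the boundary of the moment space and $s/n$ away from $1$, no shift is needed: $\rho_n(s)\le U\le(1+\eps)\rho_n(s)$ (Corollary~\ref{cor:noshift}).
\item In Hoeffding's setting, where this applies, $\rho_n^{\rm var}/\rho_n$ can be of order at least $\sqrt n$ (Proposition~\ref{prop:gap}).
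\item Unless $\mathrm P=\mathrm{NP}$, the shift cannot be removed in general, and the running time cannot be made polynomial in $1/\eps$ (Proposition~\ref{prop:hard}).
\end{enumerate}

\paragraph{Outline of the paper.} Section~\ref{sec:menus} replaces the sets $\Px_i$ by finite menus. Section~\ref{sec:lift} lifts $S$ to a vector of bounded dimension whose law is log-concave up to a constant factor and a small shift, at all probability levels. Section~\ref{sec:stat} deduces that a bounded number of statistics control a tail with relative error, and tracks them by dynamic programming. Section~\ref{sec:sharp} proves the three further results. Two technical lemmas are proved in the appendices.

\section{From moment constraints to finite menus.}\label{sec:menus}

Fix $k\ge2$. An \emph{option} is a list of $k$ atoms with labels $a=1,\ldots,k$, positions $x_a\in[0,1]$ and positive masses. Positions may coincide, and masses need not sum to one. A \emph{menu} is a finite nonempty set of options. A \emph{selection} $p$ takes one option from each of $n$ menus. We view it as a finite product measure on the \emph{outcomes} $(a_1,\ldots,a_n)$, with $S=\sum_ix_{i,a_i}$.

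\begin{theorem}\label{th:menus}
Fix $k\ge2$ and $\eps\in(0,1]$. Given $n$ menus with rational data, one can compute in polynomial time a list of selections such that, for every selection $p$ and every $s\in\R$, some $q$ in the list satisfies
\begin{equation}\label{eq:dominate}
p(S\ge s)\le(1+\eps)\,q(S\ge s-\eps).
\end{equation}
\end{theorem}

This is proved in Sections~\ref{sec:lift} and~\ref{sec:stat}. To deduce Theorem~\ref{th:main}, we use two classical facts. First, the integrals of $k$ integrable functions against a positive measure are reproduced by a positive measure with at most $k$ atoms \citep{Richter,Rogosinski}. Second, in a fixed number of real unknowns, one can decide in polynomial time whether a Boolean combination of rational polynomial inequalities has a solution, and find an algebraic solution if so \citep{BPR}.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $k=m+2$ and $\eta=1/\lceil10/\eps\rceil$. Apply the first fact, one index at a time, to the functions $1$, $g_i$ and $x\mapsto\Prob(S-X_i\ge s-x)$. This restricts~\eqref{eq:rho} to distributions with $k$ atoms, some possibly of mass zero. Such a distribution is described by $2k$ unknowns, so the second fact applies to it.

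Round positions up to multiples of $\eta/n$. For each $i$, find the largest rounded position $\bar x_i$ of an atom of positive mass in such a distribution of $\Px_i$. Find also a distribution $q_i^0\in\Px_i$ with such an atom, and a rational lower bound $\omega_i>0$ on its mass, of polynomial bit length. If $\sum_i\bar x_i<s$, then $\rho_n(s)=0$, and we return $U=0$ and $q^0$. Otherwise $\Prob_{q^0}(S\ge s-\eta)\ge\omega:=\prod_i\omega_i$. Choose a polynomially bounded integer $b$ with $(1+k2^{-b})^n-1\le\eta\omega$.

Round masses up to the set $\{2^{-b}(1+\eta/n)^l:l=0,1,\ldots\}$. There are polynomially many possible rounded options. The $i$-th menu consists of those that come from a distribution in $\Px_i$, and we store one such distribution for each. Apply Theorem~\ref{th:menus} with precision $\eta$. Let $\hat q$ maximize $\hat q(S\ge s-\eta)$ over the list, and put $U=(1+\eta)\hat q(S\ge s-\eta)$. These tails are computed exactly by convolution on the grid. Rounding up can only increase a tail, so $\rho_n(s)\le U$.

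Let $q$ be the product of the distributions stored for $\hat q$. A mass $r$ is rounded to at most $(1+\eta/n)(r+2^{-b})$. Adding $2^{-b}$ to all masses adds at most $\eta\omega$ to the total mass of the product. Hence
\[
U\le(1+\eta)e^{\eta}\big(\Prob_q(S\ge s-2\eta)+\eta\omega\big).
\]
If $U\le\omega$, then~\eqref{eq:main} holds with $q^0$. If $U>\omega$, then $(1-2\eta)U\le(1+3\eta)\Prob_q(S\ge s-2\eta)$, and~\eqref{eq:main} holds with $q$.
\end{proof}

\section{A lifting that is almost log-concave.}\label{sec:lift}

The law of $S$ can be very irregular. It may sit near a lattice, with tiny masses in between that nevertheless decide the tail. We remove this irregularity by also recording how many atoms of each kind are used.

Let $h=\lceil5(k+2)/\eps\rceil$. The \emph{type} of an option is $\tau=(\lfloor hx_1\rfloor,\ldots,\lfloor hx_k\rfloor)$. For an outcome of a selection, let $V_{\tau,a}$ count the indices $i$ whose option has type $\tau$ and for which $a_i=a$. Then $V\in\Z^D$ with $D=k(h+1)^k$. Put
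\[
d=D+1,\qquad Y=hd\,S,\qquad Z=(V,Y)\in\R^d,\qquad\Delta=(k+2)d.
\]
A shift of $5\Delta$ on $Y$ is a shift of at most $\eps$ on $S$. We write $Z=\sum_iZ_{i,a_i}$, where $Z_{i,a}$ consists of a coordinate vector of $\Z^D$ followed by $hd\,x_{i,a}$. From now on, $C$ and $c$ are positive constants that depend only on $k$ and $h$ and may change from line to line. In this section the masses are arbitrary positive reals.

The \emph{cell} of $z=(v,j)\in\Z^d$ is $\{v\}\times[j,j+1)$. Define
\[
f_p(z)=\log p(Z\text{ lies in the cell of }z),\qquad f_p^*(v,j)=\max_{|l-j|\le2}f_p(v,l),
\]
and write $p[v,y;r]=p(V=v,\ |Y-y|\le r)$. If a function $F$ on a lattice equals $-\infty$ outside a finite set, its concave envelope is, by linear programming duality,
\[
\widehat F(x)=\max\Big\{\sum_u\alpha_uF(u):\alpha\ge0,\ \sum_u\alpha_u=1,\ \sum_u\alpha_uu=x\Big\}=\inf_w\max_u\{F(u)+w\cdot(u-x)\}.
\]
Let $G_p$ be the concave envelope of $f_p^*$. It dominates $f_p$, and the next result is a converse.

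\begin{proposition}\label{prop:lc}
For all $v\in\Z^D$ and $y\in\R$, we have $G_p(v,y)\le\log p[v,y;\Delta]+C$.
\end{proposition}

It is essential that the window has radius $(k+2)/h$ on the scale of $S$, although there are $(h+1)^k$ types.

\subsection{From midpoints to the concave envelope.}

The first lemma is a midpoint inequality. Its proof exchanges coordinates between two independent outcomes.

\begin{lemma}\label{lem:exchange}
There is a constant $C_0=C_0(k,h)$ such that, whenever $f_p(v,j)$ and $f_p(v',j')$ are finite, there are $(u,l),(u',l')\in\Z^d$ with
\[
u+u'=v+v',\qquad\|u-u'\|_\infty\le1,\qquad|l+l'-j-j'|\le1,
\]
and $f_p(u,l)+f_p(u',l')\ge f_p(v,j)+f_p(v',j')-C_0$. If $v=v'$, one can also require $|l-l'|\le kd+1$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:exchange}.\end{proof}

The second lemma is a lattice analogue of the stability theorem of \citet{HU}. We eliminate one coordinate at a time, as in the capacity bounds of \citet{Gurvits}.

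\begin{lemma}\label{lem:mid}
Let $\beta\ge0$, and let $F:\Z^D\to[-\infty,\infty)$ be finite on a finite set. Suppose that for all $v,v'$ in this set there are $u,u'\in\Z^D$ with $u+u'=v+v'$, $\|u-u'\|_\infty\le1$ and $F(u)+F(u')\ge F(v)+F(v')-\beta$. Then $\widehat F\le F+D\beta$ on $\Z^D$.
\end{lemma}
\begin{proof}
Let $D=1$. The hypothesis forbids gaps in the set where $F$ is finite, and we may assume that this set has at least two points. Let $a<a'$ be consecutive vertices of the graph of $\widehat F$. The function $\delta=\widehat F-F$ vanishes at $a$ and $a'$. Let $x$ maximize it over the integers of $[a,a']$, and assume by symmetry that $2x-a\le a'$. Since $\widehat F$ is affine on $[a,a']$, the hypothesis at $a$ and $2x-a$ gives $2\delta(x)\le\delta(2x-a)+\beta\le\delta(x)+\beta$. Thus $\delta\le\beta$.

For $D>1$, fix $v\in\Z^D$ and $w_2,\ldots,w_D\in\R$. The function
\[
\varphi(a)=\max_{u:\,u_1=a}\Big\{F(u)+\sum_{i\ge2}w_i(u_i-v_i)\Big\}
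\]
satisfies the hypothesis in dimension one. Hence $\widehat F(v)\le\widehat\varphi(v_1)\le\varphi(v_1)+\beta$. Taking the infimum over $w_2,\ldots,w_D$ gives $\widehat F(v)\le\widehat{F_1}(v_2,\ldots,v_D)+\beta$, where $F_1=F(v_1,\cdot)$. The function $F_1$ satisfies the hypothesis, because two integers with sum $2v_1$ and distance at most $1$ both equal $v_1$. Induction concludes.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lc}]
For $\lambda\in\R$, let $F_\lambda(u)=\max_j\{f_p(u,j)+\lambda j\}$. By Lemma~\ref{lem:exchange}, it satisfies the hypothesis of Lemma~\ref{lem:mid} with $\beta=C_0+|\lambda|$. With $\psi=f_p(v,\cdot)$, we obtain
\[
\widehat{f_p}(v,y)\le\widehat{F_\lambda}(v)-\lambda y\le\max_j\{\psi(j)+\lambda(j-y)\}+D|\lambda|+DC_0.
\]
Adding $D|\lambda|$ to the maximum amounts to replacing $\psi(j)$ by $\max_{|l-j|\le D}\psi(l)$. The infimum over $\lambda$ therefore gives
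\begin{equation}\label{eq:slice}
\widehat{f_p}(v,y)\le\max_{|y'-y|\le D}\widehat\psi(y')+DC_0.
\end{equation}

Let $R=kd+2$. By Lemma~\ref{lem:exchange} with $v'=v$, if $\psi$ is finite at two integers, then some integer within $R/2$ of their midpoint has a value of $\psi$ at least their average value minus $C_0/2$. Fix two such integers $j,j'$. Call $\alpha\in[0,1]$ good if some integer $l$ satisfies
\[
|l-\alpha j-(1-\alpha)j'|\le R,\qquad\psi(l)\ge\alpha\psi(j)+(1-\alpha)\psi(j')-C_0.
\]
The values $0$ and $1$ are good. If $\alpha$ is good, the midpoint property for $(l,j')$ and for $(l,j)$ shows that $\alpha/2$ and $(1+\alpha)/2$ are good. The good set is closed and contains the dyadic numbers, so it is $[0,1]$. On the line, each finite value of $\widehat\psi$ is attained by a combination of two points. Hence $\widehat\psi(y')\le\max_{|l-y'|\le R}\psi(l)+C_0$.

Finally, $G_p(v,y)\le\max_{|y'-y|\le2}\widehat{f_p}(v,y')$. With~\eqref{eq:slice}, this gives $G_p(v,y)\le f_p(v,l)+C$ for some $l$ with $|l-y|\le D+R+2$. Since $D+R+3\le\Delta$, the cell of $(v,l)$ lies in the window.
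\end{proof}

\subsection{Summing a log-concave function over a lattice.}

A log-concave function on a lattice is described, up to constants, by boundedly many simplices and tangent planes. The proof uses residue classes, as in the integer Helly theorem \citep{Bell}, and the classical device of a simplex of maximal volume.

\begin{lemma}\label{lem:lattice}
Let $G$ be a finite concave function on a compact convex set $\mathcal K\subset\R^d$. Let $\mathcal Z=\mathcal K\cap\Z^d$, $W=\sum_{z\in\mathcal Z}e^{G(z)}$ and $\sigma>0$. Then $\mathcal Z$ splits into an exceptional set, on which $e^G$ sums to at most $2^de^{-\sigma/2}W$, and at most $(2(d+2)!)^d$ clusters. Each cluster $\mathcal C$ has the following properties.
\begin{enumerate}
\item[(i)] The function $G$ varies by at most $\sigma$ on $\mathcal C$.
\item[(ii)] There are at most $d+1$ points of $\mathcal C$ whose convex hull contains at least $|\mathcal C|$ lattice points.
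\item[(iii)] There is $z^\circ\in\mathcal Z$ such that every affine function $\ell\ge G$ with $\ell(z^\circ)=G(z^\circ)$ satisfies $\ell\le G+(d+1)\sigma$ on $\mathcal C$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each residue class of $\mathcal Z$ modulo $2$, let $z^*$ maximize $G$, and call a point $z$ of the class exceptional if $G(z)<G(z^*)-\sigma$. The map $z\mapsto(z+z^*)/2$ sends these points injectively into $\mathcal Z$ and increases $G$ by at least $\sigma/2$. So each class contributes at most $e^{-\sigma/2}W$ to the exceptional sum. The clusters are the classes of the remaining points modulo $2(d+2)!$. Property (i) is immediate.

Let $r$ be the affine dimension of a cluster $\mathcal C$, and let $z_0,\ldots,z_r\in\mathcal C$ span a simplex of maximal $r$-dimensional volume. By maximality, every $z\in\mathcal C$ is $\sum_i\beta_iz_i$ with $\sum_i\beta_i=1$ and $|\beta_i|\le1$. The points $(z+\sum_iz_i)/(r+2)$, for $z\in\mathcal C$, are distinct lattice points. Their barycentric coordinates $(1+\beta_i)/(r+2)$ are nonnegative, which proves (ii).

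The centroid $z^\circ=\sum_iz_i/(r+1)$ is a lattice point congruent to $z_0$ modulo $2$, so $G(z^\circ)\le G(z^*)$. For $\ell$ as in (iii) and $z\in\mathcal C$,
\[
\ell(z)=(r+1)\ell(z^\circ)-\sum_i(1-\beta_i)\ell(z_i)\le(r+1)G(z^*)-r\big(G(z^*)-\sigma\big)\le G(z)+(r+1)\sigma.\qedhere
\]
\end{proof}

\section{Controlling a tail with finitely many statistics.}\label{sec:stat}

We now turn tangent planes into exponential changes of measure. As in \citet{BR}, an additive local estimate after such a change gives a relative estimate before it. Here one change of measure need not suffice, and Section~\ref{sec:lift} is what bounds their number.

\subsection{Tilts and probes.}

For a \emph{tilt} $\theta=(w,\lambda)\in\R^D\times\R$, let $M_p(\theta)=\int e^{\theta\cdot Z}dp$ and $p_\theta=e^{\theta\cdot Z}p/M_p(\theta)$. This is a product probability measure, and we call its marginal masses $r_{i,a}$. Let $H_p(\theta)$ be the largest probability of a cell under $p_\theta$, and let $\phi_p(\zeta)=\E_{p_\theta}[e^{2\pi\mathrm i\,\zeta\cdot Z}]$.

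Tile $[0,1]^D\times\R$ by the cubes of the grid of side $1/(4hd)$. For a cube $B$ with center $\zeta_B$, let $\nu_{i,a,a'}$ be the integer nearest to $\zeta_B\cdot(Z_{i,a}-Z_{i,a'})$, with ties rounded down. Define the quadratic polynomial
\[
Q_{p,B}(\zeta)=\frac12\sum_{i=1}^n\sum_{a,a'}r_{i,a}r_{i,a'}\big(\zeta\cdot(Z_{i,a}-Z_{i,a'})-\nu_{i,a,a'}\big)^2.
\]
It serves to locate the part of $B$ where $\phi_p$ is not small.

For an integer $K\ge1$, a \emph{$K$-probe} consists of a tilt $\theta$ and a set $\Omega\subset[0,1]^D\times[-K,K]$ of at most $K$ frequencies. Its \emph{statistics} are:
\begin{itemize}
\item $\log M_p(\theta)$, and the entries of the mean and of the covariance matrix of $Z$ under $p_\theta$;
\item the coefficients of $Q_{p,B}$ for the cubes $B\subset[0,1]^D\times[-K,K]$;
\item the values $\phi_p(\zeta)$ for $\zeta\in\Omega$.
\end{itemize}
A selection $q$ \emph{matches} $p$ on the probe if each statistic differs by at most $1/K$. Increasing $K$ only strengthens this condition. With $\chi(y)=\max(1-|y|,0)$ and $z=(v,j)$, put
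\[
E_p(z,\lambda')=\E_{p_\theta}\big[\mathbf 1_{V=v}\,\chi(Y-j)\,e^{-\lambda'(Y-j)}\big].
\]

\begin{lemma}\label{lem:fourier}
For all $\Lambda\ge0$ and $\gamma\in(0,1)$, there is $K=K(k,h,\Lambda,\gamma)$ with the following property. For every $p$ and $\theta$, there is a $K$-probe with tilt $\theta$ such that every $q$ matching $p$ on it satisfies $M_q(\theta)\ge(1-\gamma)M_p(\theta)$ and
\[
|E_q(z,\lambda')-E_p(z,\lambda')|\le\gamma H_p(\theta)\qquad\text{for all }z\in\Z^d,\ |\lambda'|\le\Lambda.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:fourier}.\end{proof}

\subsection{Comparing two selections.}

Let $N\ge\max(n,2)$ be the bit length of the menus. Every outcome has mass between $2^{-N}$ and $2^N$, so $|f_p|\le CN$ wherever $f_p$ is finite. To bound tilts, we use a standard consequence of Cramer's rule. Consider a linear program with finite value in at most $d+1$ variables, whose constraint matrix is integral. If its entries and right-hand sides are polynomially bounded in $N$, then so is some optimal solution.

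We first compare two selections near one point, up to a constant factor.

\begin{lemma}\label{lem:point}
There is $K=K(k,h)$ such that, for every selection $p$ and every $z=(v,j)\in\Z^d$, some $K$-probe with $|\theta|\le N^K$ has the following property. Every $q$ matching $p$ on it satisfies $q[v,j;3\Delta+4]\ge c\,p[v,j;\Delta]$.
\end{lemma}
\begin{proof}
We may assume $p[v,j;\Delta]>0$. Put $L=2\Delta+2$, and consider the convex functions
\[
\Gamma(\theta)=\log\big(M_p(\theta)H_p(\theta)\big)=\max_{\text{cells }I}\log\int_{Z\in I}e^{\theta\cdot Z}dp,\qquad F(\theta)=\Gamma(\theta)-\theta\cdot z+L|\lambda|.
\]
We have $F(0)\le CN$. An outcome with $V=v$ and $|Y-j|\le\Delta$ shows that $F(\theta)\ge-N+|\lambda|$. In minimizing $F$ we may thus assume $|\lambda|\le CN$. For each such $\lambda$, minimizing over $w$ is a linear program of the kind above. By compactness, $F$ has a global minimizer $\theta$ with $|\theta|\le N^C$.

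The condition $0\in\partial F(\theta)$ provides $\varsigma\in[-1,1]$ with $\varsigma\lambda=|\lambda|$ such that, for $y=j-L\varsigma$, the point $(v,y)$ is a convex combination of conditional means of $Z$ on cells of $p_\theta$-probability $H_p(\theta)$. On these cells $G_{p_\theta}\ge\log H_p(\theta)$, so the same holds at $(v,y)$. Proposition~\ref{prop:lc} applied to $p_\theta$ gives
\[
p_\theta[v,y;\Delta]\ge cH_p(\theta).
\]
The sum of $\chi(Y-l)$ over the integers $l$ with $|l-y|\le\Delta+1$ lies between the indicators of $|Y-y|\le\Delta$ and of $|Y-y|\le\Delta+2$. Take the probe of Lemma~\ref{lem:fourier} with $\Lambda=0$ and a sufficiently small constant $\gamma$. A matching $q$ then satisfies $q_\theta[v,y;\Delta+2]\ge cH_p(\theta)$. Undoing the tilt yields
\[
q[v,y;\Delta+2]\ge c\,e^{\Gamma(\theta)-\theta\cdot z+L|\lambda|-(\Delta+2)|\lambda|}=c\,e^{\Gamma(\theta)-\theta\cdot z+\Delta|\lambda|}.
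\]
On the other hand, $p[v,j;\Delta]\le(2\Delta+1)e^{\Gamma(\theta)-\theta\cdot z+\Delta|\lambda|}$. Since $|y-j|\le L$, the claim follows.
\end{proof}

\begin{proposition}\label{prop:transfer}
There is $K=K(k,\eps)$ such that, for every selection $p$ and every $s$, there is a family of at most $K$ probes, each a $K$-probe with $|\theta|\le N^K$, for which every $q$ matching $p$ on all of them satisfies~\eqref{eq:dominate}.
\end{proposition}
\begin{proof}
Let $j_0=\lfloor hds\rfloor$. We use Lemma~\ref{lem:lattice} for $G=G_p$ on the polytope $\mathcal K=\{(v,y):y\ge j_0,\ G_p(v,y)>-\infty\}$. If $W=0$, then $p(S\ge s)=0$ and there is nothing to prove.

\emph{Step 1: a constant factor.} Choose $\sigma$ with $2^de^{-\sigma/2}=1/2$. By (i), some cluster $\mathcal C$ satisfies $|\mathcal C|e^{G_0}\ge cW$, where $G_0=\min_{\mathcal C}G_p$. Take the probe of Lemma~\ref{lem:point} at each of the points $(v,j)$ given by (ii). By Proposition~\ref{prop:lc}, $p[v,j;\Delta]\ge ce^{G_0}$ at these points. For a matching $q$, each of them therefore has an integer $l$ with $|l-j|\le3\Delta+4$ and $f_q(v,l)\ge G_0-C$.

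Now let $(v,j)$ be any lattice point in their convex hull. By concavity, $G_q(v,y)\ge G_0-C$ for some $y$ with $|y-j|\le3\Delta+4$. Proposition~\ref{prop:lc}, this time for $q$, gives $q[v,j;4\Delta+4]\ge ce^{G_0}$. There are at least $|\mathcal C|$ such points, all with $j\ge j_0$, and each outcome lies in at most $C$ of their windows. Since $4\Delta+5\le5\Delta\le hd\eps$, there is $c_0=c_0(k,h)\in(0,1]$ such that
\begin{equation}\label{eq:constant}
q(S\ge s-\eps)\ge c_0W.
\end{equation}

\emph{Step 2: the factor $1+\eps$.} Apply Lemma~\ref{lem:lattice} again, with a new $\sigma$ such that $2^{d+1}e^{-\sigma/2}=\eps c_0/2$. Set
\[
\gamma_1=\tfrac12\eps c_0e^{-(d+1)\sigma},\qquad\Lambda=\log(2/\gamma_1),\qquad\gamma=\tfrac13\gamma_1e^{-2\Lambda}.
\]
For $z=(v,j)$, let $A_p(z)=\int\mathbf 1_{V=v}\chi(Y-j)\,dp$. Only the cells of $(v,j-1)$ and $(v,j)$ contribute, so
\begin{equation}\label{eq:flat}
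A_p(v,j)\le2e^{f_p^*(v,j')}\qquad\text{for }j'\in\{j-1,j,j+1\}.
\end{equation}
In particular, $A_p\le2e^{G_p}$.

Fix a cluster. By linear programming duality, there is an affine function $\ell(z)=b-\theta\cdot z$ with $\ell\ge f_p^*$, $\ell(z^\circ)=G_p(z^\circ)$ and $|\theta|\le N^C$. Add to the family the probe of Lemma~\ref{lem:fourier} for $\theta=(w,\lambda)$, $\Lambda$ and $\gamma$. We claim that a matching $q$ satisfies
\begin{equation}\label{eq:local}
A_p(z)\le A_q(z)+\gamma_1e^{\ell(z)}\qquad\text{for all }z\in\Z^d.
\end{equation}
If $|\lambda|>\Lambda$, then~\eqref{eq:flat} with $j'=j\pm1$ gives $A_p(z)\le2e^{\ell(z)-|\lambda|}\le\gamma_1e^{\ell(z)}$. If $|\lambda|\le\Lambda$, we use the identity $A_p(z)=M_p(\theta)e^{-\theta\cdot z}E_p(z,\lambda)$, which also holds for $q$. We have $E_p(z,\lambda)\le2e^\Lambda H_p(\theta)$, and $f_p\le\ell$ gives $M_p(\theta)H_p(\theta)\le e^{b+\Lambda}$. By Lemma~\ref{lem:fourier},
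\[
A_p(z)-A_q(z)\le\gamma M_p(\theta)e^{-\theta\cdot z}\big(E_p(z,\lambda)+H_p(\theta)\big)\le3\gamma e^{2\Lambda}e^{\ell(z)}.
\]
This proves~\eqref{eq:local}.

By (iii), the error in~\eqref{eq:local} is at most $\frac12\eps c_0e^{G_p(z)}$ on the cluster. On the exceptional set, $A_p$ sums to at most $\frac12\eps c_0W$. The function $\sum_{j\ge j_0}\chi(Y-j)$ lies between the indicators of $Y\ge j_0$ and of $Y\ge j_0-1$. Hence
\[
p(S\ge s)\le\sum_{z\in\mathcal Z}A_p(z)\le q(Y\ge j_0-1)+\eps c_0W\le(1+\eps)\,q(S\ge s-\eps),
\]
where the last inequality uses~\eqref{eq:constant}. The number of probes and their parameters depend only on $k$ and $\eps$.
\end{proof}

\subsection{The algorithm.}

It remains to produce a matching selection for every family of probes. We trim a dynamic program in the manner of \citet{IK}. Complex exponential moments were tracked for a similar purpose by \citet{LD}.

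\begin{proof}[Proof of Theorem~\ref{th:menus}]
Take $K$ from Proposition~\ref{prop:transfer}. Every statistic is Lipschitz in the tilt and in the frequency, with a polynomially bounded constant. We can therefore round tilts and frequencies to a rational grid of inverse polynomial mesh, changing each statistic of each selection by at most $1/(4K)$. There are polynomially many families of at most $K$ rounded probes with $|\theta|\le N^K+1$, and we treat each family in turn.

A family has a bounded number of statistics. Each is either a sum over $i$ of polynomially bounded terms or a product over $i$ of numbers in the unit disc, and the $i$-th term or factor depends only on the $i$-th option. The statistics are thus defined for partial selections, and appending the same option to two partial selections does not increase the difference in any statistic.

Start from the empty selection. For $i=1,\ldots,n$, extend every retained partial selection by every option of the $i$-th menu. Evaluate the real and imaginary parts of the statistics within $1/(16Kn)$, and retain one partial selection in each box of a grid of side $1/(8Kn)$. There are polynomially many boxes, and the true statistics within one box differ by at most $1/(2Kn)$. By induction, every partial selection of length $i$ has all its statistics within $i/(2Kn)$ of those of a retained one.

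Output the selections retained at the last step, for all families. Given $p$ and $s$, one of them matches $p$ on the probes of Proposition~\ref{prop:transfer}, and so satisfies~\eqref{eq:dominate}.
\end{proof}

\section{Exact thresholds and comparison with the variational approach.}\label{sec:sharp}

\subsection{Removing the shift for power moments.}

When the moments leave some room, a small shift can be absorbed by the distributions.

\begin{corollary}\label{cor:noshift}
Fix $m\ge1$ and $\eps,\kappa\in(0,1)$. Let $\X_i=[0,1]$, $g_i(x)=(x,\ldots,x^m)$ and $s\le(1-\kappa)n$. Assume that, for every $i$, all vectors within $\ell_\infty$-distance $\kappa$ of $\mu_i$ are moment vectors of distributions on $[0,1]$. Then one can compute in polynomial time a number $U$ with $\rho_n(s)\le U\le(1+\eps)\rho_n(s)$.
\end{corollary}
\begin{proof}
Let $0<\eta\le\kappa$, $\alpha=\eta/(\kappa n)$ and $\beta=m\alpha/\kappa$. Given feasible variables $X_i$, put $X_i'=X_i+\alpha(1-X_i)$. If $S\ge s-\eta$, then $\sum_iX_i'\ge s-\eta+\alpha(n-s)\ge s$. The moment vector of $X_i'$ is $\mu_i+e_i$ with $\|e_i\|_\infty\le m\alpha$. By assumption, some distribution has moment vector $\mu_i-e_i/\beta$. Mixing the law of $X_i'$ with it, with weights $1/(1+\beta)$ and $\beta/(1+\beta)$, gives an element of $\Px_i$. Therefore
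\[
\rho_n(s-\eta)\le(1+\beta)^n\rho_n(s)\le e^{m\eta/\kappa^2}\rho_n(s).
\]
Apply Theorem~\ref{th:main} with a precision $\eta$ such that $(1+\eta)e^{m\eta/\kappa^2}\le1+\eps$.
\end{proof}

For $m=1$, this covers arbitrary means in $[\kappa,1-\kappa]$. In that setting, the bound $\rho_n^{\rm var}(s)$ of \citet{MTB} is the infimum of $\prod_iu_i(\mu_i)$ over affine functions $u_i$, nonnegative on $[0,1]$, such that $\prod_iu_i(x_i)\ge1$ whenever $x\in[0,1]^n$ and $\sum_ix_i\ge s$. It does not recover the missing factor of \citet{Talagrand}.

\begin{proposition}\label{prop:gap}
Let $\X_i=[0,1]$, $g_i(x)=x$ and $\mu_i=\mu$, with $0<\mu<\nu<1$. There is $c_{\mu,\nu}>0$ such that $\rho_n^{\rm var}(s)\ge c_{\mu,\nu}\sqrt n\,\rho_n(s)$ whenever $s=n\nu$ is an integer.
\end{proposition}
\begin{proof}
Let $\vartheta=(\mu/\nu)^\nu((1-\mu)/(1-\nu))^{1-\nu}$. The inequality of arithmetic and geometric means gives $u_i(\mu)\ge\vartheta\,u_i(1)^\nu u_i(0)^{1-\nu}$. The geometric mean of the constraints at the points of $\{0,1\}^n$ with $s$ ones gives $\prod_iu_i(1)^\nu u_i(0)^{1-\nu}\ge1$. So $\rho_n^{\rm var}(s)\ge\vartheta^n$.

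Let $B$ be binomial with parameters $n$ and $\mu$. By convexity, as in \citet{Bentkus}, $\rho_n(s)\le\E[(B-s+1)_+]$. From $s$ onwards, consecutive probabilities of $B$ have ratio at most $\mu(1-\nu)/(\nu(1-\mu))<1$. The expectation is thus $O(\Prob(B=s))$, which is $O(\vartheta^n/\sqrt n)$ by Stirling's formula.
\end{proof}

\subsection{The shift is necessary in general.}

In $r$-set packing, one is given sets $T_1,\ldots,T_M$ of size $r$ and seeks the largest number $\mathrm{opt}$ of pairwise disjoint ones. \citet{HSS} proved that it is NP-hard to approximate $\mathrm{opt}$ within a factor $\Omega(r/\log r)$. Any constant factor is therefore NP-hard for some fixed $r$.

\begin{proposition}\label{prop:hard}
Let $m=1$. For every constant $R\ge1$, it is NP-hard to compute $U$ with $\rho_n(s)\le U\le R\rho_n(s)$. Unless $\mathrm P=\mathrm{NP}$, no algorithm achieves~\eqref{eq:main} in time polynomial in the input length and $1/\eps$.
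\end{proposition}
\begin{proof}
Take an instance of $r$-set packing with $r\ge2$ fixed and $\bigcup_lT_l=\{1,\ldots,n\}$. We write integers with $2r-1$ digits in base $nM+1$. To the $u$-th element of $T_l$, associate the integer $a_{l,u}$ whose digit $u$ is $1$, whose digit $r+u$ is $l$ if $u<r$, and whose digit $r+u-1$ is $M-l$ if $u>1$. Its other digits are zero. Let $A$ have digits $1,\ldots,r$ equal to $1$ and the others equal to $M$. Then $A$ is polynomially bounded and $a_{l,u}\le A$. A sum of at most $n$ of the $a_{l,u}$ has no carries. It therefore equals $A$ exactly when its terms are $a_{l,1},\ldots,a_{l,r}$ for a single $l$.

Let $\X_i$ consist of $0$ and the numbers $a/A$, for the integers $a$ associated with the element $i$. Let $\omega=2^{-n}$, and let $g_i$ be the interpolation polynomial with $g_i(0)=-1$ and $g_i(a/A)=\omega^{-a}$. Set $\mu_i=0$ and $s=1$. These data have polynomial length. The vertices of the polytope $\Px_i$ are the distributions on two points $0$ and $a_i/A$ with masses proportional to $1$ and $\omega^{a_i}$. By multilinearity, the supremum~\eqref{eq:rho} is attained at vertices, where
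\[
\Prob(S\ge1)=\prod_{i=1}^n(1+\omega^{a_i})^{-1}\sum_{J:\,a(J)\ge A}\omega^{a(J)},\qquad a(J)=\sum_{i\in J}a_i.
\]
The product lies in $[1/2,1]$. The sets $J$ with $a(J)>A$ contribute at most $2^n\omega^{A+1}=\omega^A$ to the sum. The sets with $a(J)=A$ are the $T_l$ all of whose elements chose the index $l$. They form a packing, and an optimal packing can be obtained in this way. Hence
\[
\mathrm{opt}/2\le\omega^{-A}\rho_n(1)\le\mathrm{opt}+1\le2\,\mathrm{opt}.
\]
A factor $R$ for $\rho_n(1)$ thus gives a factor $4R$ for $\mathrm{opt}$. The second claim follows because $\rho_n(1-\eps)=\rho_n(1)$ for $\eps=1/(2A)$.
\end{proof}

\section{Conclusion and future works.}

\paragraph{Conclusion.} For bounded independent variables with a fixed number of moment constraints each, the optimal tail bound and nearly extremal distributions can be computed in polynomial time, up to a factor $1+\eps$ and a shift $\eps$ of the sum. This removes the restriction of the variational approach to first moments and to one or two blocks of variables, and replaces its unbounded loss by an arbitrarily small one.

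\paragraph{Future works.} Proposition~\ref{prop:hard} does not exclude a running time whose degree is independent of $\eps$, which would be a first step towards a practical method. Our proof also requires bounded supports and a fixed $m$. Supports that are unbounded below, as in Bennett's inequality, and exact thresholds for nearly degenerate power moments are not covered.

\appendix

\section{Exchanging coordinates: proof for Lemma~\ref{lem:exchange}.}\label{app:exchange}

The argument is related to the fact that the Eulerian degree sequence is the most likely one under a random orientation of an Eulerian graph \citep{BC}. Here the real coordinate $Y$ must be controlled as well.

Normalize $p$ to be a probability measure. Let $(a_i)$ and $(a_i')$ be independent outcomes, with vectors $Z=(V,Y)$ and $Z'=(V',Y')$. Let $\mathcal E$ be the event that they lie in the cells of $(v,j)$ and $(v',j')$. Let $\mathcal E'$ be the event
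\[
V+V'=v+v',\qquad Y+Y'\in[j+j',j+j'+2),\qquad\|V-V'\|_\infty\le1,\qquad|Y-Y'|<R,
\]
where $R=kd+1$ if $v=v'$, and $R$ is a large constant otherwise. The event $\mathcal E'$ meets at most $C$ pairs of cells, and each such pair satisfies the constraints of the lemma. So it suffices to prove $\Prob(\mathcal E)\le C\,\Prob(\mathcal E')$.

We prove this conditionally on the unordered pairs $\{a_i,a_i'\}$, which determine $Z+Z'$. We may assume that $\mathcal E$ has positive conditional probability, so that the first two conditions of $\mathcal E'$ hold. All probabilities below are conditional.

\emph{A random orientation.} Consider the multigraph on the $D$ vertices $(\tau,a)$ with one edge for each $i$ such that $a_i\ne a_i'$. This edge joins $(\tau,a)$ and $(\tau,a')$, where $\tau$ is the type of the $i$-th option and $a<a'$ are its two labels. Each connected component has at most $k$ vertices. We have
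\[
Z-Z'=\sum_i\xi_ib_i,\qquad b_i=Z_{i,a}-Z_{i,a'},
\]
with independent uniform signs $\xi_i$, which we regard as orientations of the edges. Then $V-V'$ is the vector of out-degrees minus in-degrees. Two atoms attached to the same vertex have $Y$-coordinates that differ by less than $d$.

\emph{Pairing parallel edges.} In a bundle of parallel edges, the vectors $b_i$ differ only in their last coordinates $t_i$, which lie in an interval of length $2d$. Sort each bundle by $t_i$ and pair consecutive edges, leaving at most one unpaired. For a pair $(i,i')$, let $\bar b=(b_i+b_{i'})/2$. Then
\[
\xi_ib_i+\xi_{i'}b_{i'}=\xi_i\bar b+\xi_{i'}\bar b+\big(0,\tfrac12(\xi_i-\xi_{i'})(t_i-t_{i'})\big).
\]
Summing over the pairs gives
\[
Z-Z'=A+A'+\Big(0,\sum_{\text{bundles }\mathcal B}e_{\mathcal B}\Big)+O.
\]
Here $A=\sum\xi_i\bar b$ and $A'=\sum\xi_{i'}\bar b$ are independent, symmetric and identically distributed in $\Z^D\times\R$. The sorting gives $|e_{\mathcal B}|\le2d\le kd$. The term $O$ comes from the at most $D^2$ unpaired edges, so $|O|\le C$.

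On $\mathcal E$, the vector $A+A'$ therefore lies in one of at most $C$ fixed cells. Let $\alpha_z$ be the probability that $A$ lies in the cell of $z$. By the Cauchy--Schwarz inequality, $A+A'$ lies in any given cell with probability at most $2\sum_z\alpha_z^2$. Moreover $\sum_z\alpha_z^2\le\Prob(A-A'\in\{0\}\times(-1,1))$, and $A-A'$ has the law of $A+A'$. Hence
\begin{equation}\label{eq:center}
\Prob(\mathcal E)\le C\,\Prob\big(A+A'\in\{0\}\times(-1,1)\big).
\end{equation}

\emph{Balancing the remaining terms.} Split the unpaired edges into simple cycles and a forest. If $v=v'$, all degrees of the multigraph are even. The same then holds for the unpaired edges, and the forest is empty. In general, split the forest into paths with distinct endpoints and orient each path consistently. This contributes a vector of norm at most $C$, whose first $D$ coordinates lie in $\{-1,0,1\}$.

A consistently oriented cycle contributes a vector $(0,e)$. The cycle has at most $k$ vertices, and each gives a difference of two $Y$-coordinates attached to that vertex, so $|e|\le kd$. Reversing the cycle changes the sign of $e$. Likewise, exchanging $\xi_i$ and $\xi_{i'}$ in all pairs of a bundle $\mathcal B$ changes the sign of $e_{\mathcal B}$, and preserves both $A+A'$ and the law of the signs.

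Numbers of absolute value at most $kd$ can be signed, greedily, so that their sum has absolute value at most $kd$. There are at most $4^{D^2}$ ways to choose the exchanged bundles and the orientation of the unpaired edges. Thus, given any value of $A+A'$ in $\{0\}\times(-1,1)$, the event $\mathcal E'$ has probability at least $4^{-D^2}$. With~\eqref{eq:center}, this proves the lemma.\qed

\section{A local Fourier estimate: proof for Lemma~\ref{lem:fourier}.}\label{app:fourier}

We use the fact that the characteristic function is concentrated on a few small ellipsoids, an idea used for Poisson multinomial distributions by \citet{DKS}. Let $\bar z$ and $\Sigma$ be the mean and covariance of $Z$ under $p_\theta$. Put $\|\zeta\|^2=\zeta^\top(I+\Sigma)\zeta$ and $J=\det(I+\Sigma)^{-1/2}$.

\emph{The heaviest cell.} By Markov's inequality, $Z$ lies with probability at least $1/2$ in the ellipsoid $(Z-\bar z)^\top(I+\Sigma)^{-1}(Z-\bar z)\le2d$. This ellipsoid has volume $C/J$ and all its semi-axes exceed $1$, so it meets at most $C/J$ cells. Hence $H_p(\theta)\ge cJ$.

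\emph{Decay on a cube.} For $\zeta\in B$, each number $u=\zeta\cdot(Z_{i,a}-Z_{i,a'})-\nu_{i,a,a'}$ satisfies $|u|\le\frac12+\frac{2+hd}{8hd}\le\frac34$, and so $1-\cos2\pi u\ge u^2$. The squared modulus of the $i$-th factor of $\phi_p(\zeta)$ is $1-\sum_{a,a'}r_{i,a}r_{i,a'}(1-\cos2\pi u)$. Therefore $|\phi_p|\le e^{-Q_{p,B}}$ on $B$. The polynomial $Q_{p,B}$ is nonnegative, with quadratic part $\zeta^\top\Sigma\zeta$. If $\zeta_B^*$ minimizes it on $B$, the first-order optimality condition gives
\[
Q_{p,B}(\zeta)\ge(\zeta-\zeta_B^*)^\top\Sigma(\zeta-\zeta_B^*)\ge\|\zeta-\zeta_B^*\|^2-1\qquad(\zeta\in B).
\]
In particular, $\int_B|\phi_p|\le CJ$ for every cube.

\emph{The probe.} Let $T$ be a positive integer and $R,\delta>0$, to be chosen below. For each cube $B\subset[0,1]^D\times[-T,T]$, put in $\Omega$ a maximal $\delta$-separated subset of $B_R=\{\zeta\in B:\|\zeta-\zeta_B^*\|\le R\}$, for the norm $\|\cdot\|$. By comparing volumes, $|\Omega|\le CT(1+2R/\delta)^d$. Take $K$ large in terms of $k,h,T,R,\delta,\gamma$ only. Then a matching $q$ satisfies $M_q(\theta)\ge(1-\gamma)M_p(\theta)$ and the following properties.
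\begin{enumerate}
\item Its covariance $\Sigma_q$ satisfies $I+\Sigma_q\succcurlyeq\frac12(I+\Sigma)$. The decay estimate for $q$ then gives $\int_B|\phi_q|\le CJ$ for every cube.
\item On the cubes in $[0,1]^D\times[-T,T]$, we have $|Q_{q,B}-Q_{p,B}|\le1$. There, both $|\phi_p(\zeta)|$ and $|\phi_q(\zeta)|$ are at most $Ce^{-\|\zeta-\zeta_B^*\|^2}$.
\item The second-moment matrix of $Z-\bar z$ under $q_\theta$ is at most $I+\Sigma$. So both $e^{-2\pi\mathrm i\zeta\cdot\bar z}\phi_p(\zeta)$ and $e^{-2\pi\mathrm i\zeta\cdot\bar z}\phi_q(\zeta)$ are $2\pi$-Lipschitz for $\|\cdot\|$. They differ by at most $\delta$ on $\Omega$, so $|\phi_p-\phi_q|\le C\delta$ on each $B_R$.
\end{enumerate}

\emph{Inversion.} For $|\lambda'|\le\Lambda$, the function $\chi(y)e^{-\lambda'y}$ is continuous and compactly supported, and its derivative has bounded variation. Its Fourier transform is thus bounded by $C_\Lambda/(1+\xi^2)$ at the frequency $\xi$. Writing $\xi$ for the last coordinate of $\zeta$, Fourier inversion on $\Z^D\times\R$ gives
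\[
|E_p(z,\lambda')-E_q(z,\lambda')|\le C_\Lambda\int_{[0,1]^D\times\R}\frac{|\phi_p(\zeta)-\phi_q(\zeta)|}{1+\xi^2}\,d\zeta\le CC_\Lambda J\Big(\frac1T+Te^{-R^2/2}+TR^d\delta\Big).
\]
The three terms come from the cubes with $|\xi|\ge T$, from the sets $B\setminus B_R$, and from the sets $B_R$, whose volume is at most $CR^dJ$. Choose $T$, then $R$, then $\delta$, in terms of $k,h,\Lambda,\gamma$. Since $H_p(\theta)\ge cJ$, the right-hand side can be made at most $\gamma H_p(\theta)$.\qed

\end{document}
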